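\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,cite,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gopt}{G_{\mathrm{opt}}}
\newcommand{\Gcon}{G_{\mathrm{con}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tu}{\tilde{\mathbf{u}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}

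\begin{document}

\title{Tight Anytime Rates for the Cascade of an Optimization Method\\ and a Minimum-Phase Consensus Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Scoy and Lessard showed that a linear time-invariant (LTI) distributed optimization algorithm is a cascade of an optimization method and a second-order consensus estimator. We determine how fast such a cascade can converge on smooth convex problems when the method may be any deterministic rule, however nonlinear or time-varying, whose only input is the agent's own past gradients. For every minimum-phase LTI estimator on a fixed, connected, balanced network, the best rate that holds at all iterations and in all dimensions is $t^{-2/3}$ if the estimator has order one, $t^{-4/3}$ if it has order two, and $t^{-2}$ if it has order three or more. In this sense, no method fully accelerates a second-order estimator. On undirected networks, we find the optimal exponent for every H\"older smoothness class. Finally, again on undirected networks, we show that placing the method between two first-order estimators recovers the centralized rate. Two architectures that coincide for LTI methods therefore have different optimal rates.
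\end{abstract}

\section{Introduction}

We study the problem
\[
  \text{minimize}\quad f(y) := \frac1n\sum_{i=1}^n f_i(y),
\]
where the convex function $f_i:\real^d\to\real$ belongs to agent $i$. At iteration $t$, this agent holds an estimate $y_i^t$ of a minimizer, evaluates $u_i^t=\nabla f_i(y_i^t)$, and exchanges messages with its neighbors.

Han \cite{han} built algorithms for this problem by placing an optimization method between two first-order consensus estimators. Van Scoy and Lessard \cite{vsl} showed that LTI algorithms, including some that do not factor in this way, take the form of a \emph{cascade}
\begin{equation}\label{eq:cascade}
  \bu \;\longrightarrow\; \boxed{\Gopt} \;\xrightarrow{\ \bw\ }\; \boxed{\Gcon} \;\longrightarrow\; \by,
\end{equation}
where $\Gopt$ is an optimization method and $\Gcon$ is a consensus estimator of order two. They proposed designing algorithms by selecting the two blocks from their respective literatures. Without strong convexity, however, the standard accelerated methods are time-varying, and many popular methods are nonlinear. This raises the question of how far \eqref{eq:cascade} can be improved by a free choice of $\Gopt$.

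The closest earlier lower bound is due to Jakoveti\'c, Xavier, and Moura \cite{jxm}. They showed that distributed gradient descent \cite{dgd}, which is a cascade with a first-order estimator, cannot beat $t^{-2/3}$ on smooth convex problems with power-law stepsizes. Gradient descent with a second-order estimator achieves $O(1/t)$ \cite{extra,quli}. The faster rates $O(t^{-1.4+\varepsilon})$ in \cite{accdngd} and $O(t^{-2})$ in \cite{accgt} come from algorithms that interleave momentum with mixing, and so are not given in the form \eqref{eq:cascade}. We know of no lower bound for the cascade that covers second-order estimators or general methods.

Our main result identifies the optimal rate. Suppose the gradients are H\"older continuous with exponent $\nu\in[0,1]$ and the estimator is LTI, minimum-phase, and of order $\ell$. Define
\begin{equation}\label{eq:pstar}
  p^\star := \min\left\{\frac{1+3\nu}{2},\ \frac{\ell\,(1+\nu)}{2+\nu}\right\}.
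\end{equation}
We prove that no deterministic method in \eqref{eq:cascade} has an error bound $o(t^{-p^\star})$ that holds at all iterations and in all dimensions. Conversely, an explicit linear method achieves $O(t^{-p^\star})$, where we assume an undirected network in the case $\ell=2$ and $\nu<1$. The first term in \eqref{eq:pstar} is the centralized exponent \cite{nn}, and the second is the limit imposed by the estimator. For Lipschitz gradients, orders one, two, and three give $p^\star=2/3$, $4/3$, and $2$.

Order two is therefore not enough once time-varying methods are admitted. The position of the method also matters: on undirected networks, Han's arrangement reaches $t^{-2}$ with the same components that are limited to $t^{-4/3}$ in \eqref{eq:cascade}.

\paragraph{Notation.} Bold symbols stack the variables of all agents, a bar denotes their average, and $\Pi:=\frac1n\1\1^{\mathsf T}$. The Euclidean norm is $|\cdot|$. For stacked vectors, $\ip{\bx}{\by}:=\frac1n\sum_i\ip{x_i}{y_i}$ with norm $\norm{\cdot}$, and $n\times n$ matrices act on the agent index. Signals vanish for $t<0$, and $\Delta x^t:=x^t-x^{t-1}$. We abbreviate $\tau:=t+1$. A hat denotes a transfer function, which is stable if it has no poles in $|z|\ge1$.

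\paragraph{Assumption.} Throughout, there are $n\ge2$ agents on a fixed connected network whose Laplacian $L$ is balanced. Constants may depend on $\nu$, the network, and the estimator, but not on $d$ or the functions.

\section{Preliminaries}

We describe the two blocks and then the performance measure. Fix $\nu\in[0,1]$, let $\theta:=\nu/(1+\nu)$, and suppose each $f_i$ is convex with
\begin{equation}\label{eq:holder}
  |\nabla f_i(x)-\nabla f_i(y)|\le|x-y|^\nu\quad\text{for all }x,y.
\end{equation}
When $\nu=0$, the map $\nabla f_i$ is a selection of subgradients and $0^0:=1$. We will use two standard facts about the Bregman divergence $\B_i(x,y):=f_i(x)-f_i(y)-\ip{\nabla f_i(y)}{x-y}\ge0$.

\begin{proposition}\label{prop:holder}
For all $x,y$, we have $\B_i(x,y)\le|x-y|^{1+\nu}$ and $|\nabla f_i(x)-\nabla f_i(y)|\le2\,\B_i(x,y)^\theta$.
\end{proposition}

\begin{proof}
Let $g:=\nabla f_i(x)-\nabla f_i(y)$. Convexity gives $\B_i(x,y)\le\ip{g}{x-y}$, and the first bound follows. For the second, suppose $g\ne0$ and use the identity
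\begin{equation}\label{eq:three}
  \B_i(x',y)=\B_i(x,y)+\ip{g}{x'-x}+\B_i(x',x)
\end{equation}
with $x'=x-rg/|g|$ and $r>0$. This gives $|g|\le\B_i(x,y)/r+r^\nu$. Now let $r\to\B_i(x,y)^{1/(1+\nu)}$.
\end{proof}

\subsection{Optimization}

We keep the input and output that $\Gopt$ has in \eqref{eq:cascade}, but drop linearity and time invariance.

\begin{definition}\label{def:opt}
An \emph{optimization method} is a collection of Borel maps $(u_i^0,\dots,u_i^{t-1})\mapsto w_i^t\in\real^d$, one for each dimension $d$, agent $i$, and time $t\ge0$.
\end{definition}

This includes arbitrary stepsize schedules, momentum, clipping, and adaptive or coordinatewise scaling. The maps may differ among agents and may be tuned to the network.

For our upper bounds, one linear family suffices. Given $p\in(0,2]$ and $\alpha\in(0,1]$, let
\[
  a_t:=\tfrac12t(t+1),\qquad A_t:=\sum_{s=0}^ta_s=\tfrac16t(t+1)(t+2),\qquad \eta_t:=\alpha\tau^{p-3},
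\]
and map the input $u$ to the output $w$ by
\begin{equation}\label{eq:method}
  g^t=\sum_{s=0}^{t-1}a_su^s+a_tu^{t-1},\qquad x^t=-\eta_tg^t,\qquad w^t=w^{t-1}+\frac{3}{t+2}\,(x^t-w^{t-1}).
\end{equation}
Note that $w^0=0$, that $g^t=\sum_{s\le t}a_su^s-a_t\Delta u^t$, and that $\Delta(Aw)^t=a_tx^t$. This is optimistic dual averaging with iterate averaging, a known route to acceleration \cite{cutkosky,joulani}. Slowing an accelerated method so that it tolerates errors is the idea behind the intermediate methods of \cite{dgn}. Part (i) of the next lemma is the usual regret bound.

\begin{lemma}\label{lem:opt}
For any input, the method \eqref{eq:method} has the following properties.
\begin{enumerate}
\item[(i)] If $|y^\star|\le1$, then $\displaystyle\sum_{t=1}^Ta_t\ip{u^t}{x^t-y^\star}\le\frac1{2\eta_T}+\frac12\sum_{t=1}^T\eta_ta_t^2\,|\Delta u^t|^2$.
\item[(ii)] For all $j\ge0$, we have $(t+2)\,\Delta^{j+1}w^t=3\,\Delta^jx^t-(j+3)\,\Delta^jw^{t-1}$.
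\end{enumerate}
\end{lemma}

\begin{proof}
Let $h^t:=\sum_{s\le t}a_su^s$. Then
\[
  a_t\ip{u^t}{x^t}=\tfrac{\eta_t}{2}\bigl(|h^{t-1}|^2-|h^t|^2+|h^t-g^t|^2-|h^{t-1}-g^t|^2\bigr).
\]
Drop the last term and sum over $t$, using $h^0=0$, $\eta_t\le\eta_{t-1}$, and $h^t-g^t=a_t\Delta u^t$. Part (i) follows since $-\ip{h^T}{y^\star}-\frac{\eta_T}{2}|h^T|^2\le\frac1{2\eta_T}$. Part (ii) with $j=0$ is the update for $w$, which holds for all integers $t$. Applying $\Delta$ to case $j$ gives case $j+1$.
\end{proof}

\subsection{Consensus}

An LTI consensus estimator is described by a real rational function $\widehat G_\lambda(z)$, and substituting $\lambda=L$ gives the transfer matrix from $\bw$ to $\by$. Its order counts the zeros at $z=1$ for $\lambda\ne0$ \cite[Lemma~2]{vsl}. We use this description on a single network, with zero initial state and with the normalization $\widehat G_0=1$ used in the examples of \cite{vsl}.

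\begin{definition}\label{def:con}
An LTI estimator has \emph{order} $\ell\ge1$ on the network if
\[
  \Gcon=\Pi+R\,\Delta^\ell,
\]
where $\widehat R(z)$ is proper and stable and $\Pi R=R\,\Pi=0$. It is \emph{minimum-phase} if, in addition, the restriction of $\widehat R(z)$ to $\1^\perp$ has a proper and stable inverse.
\end{definition}

For example, if $W:=I-L$ and $W-\Pi$ has spectral radius less than one, then
\begin{equation}\label{eq:gossip}
  \by^t=W\by^{t-1}+\Delta\bw^t
\end{equation}
is minimum-phase of order one. Connecting $\ell$ copies in series gives a minimum-phase estimator of order $\ell$ that uses one round of communication per iteration; see \cite{zm} for higher-order estimators. If $L$ is symmetric, then for any estimator $\widehat R(1)$ is diagonal in every orthonormal eigenbasis of $L$.

\subsection{Distributed optimization}

We now close the loop with $u_i^t=\nabla f_i(y_i^t)$ and normalize the problem.

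\begin{definition}\label{def:err}
A problem is \emph{admissible} if each $f_i$ is convex and satisfies \eqref{eq:holder}, and there is a point $y^\star$ with $|y^\star|\le1$ whose gradients $u_i^\star:=\nabla f_i(y^\star)$ satisfy $\sum_iu_i^\star=0$ and $|u_i^\star|\le1$. The \emph{worst-case error} of an algorithm is
\[
  \E_t:=\sup\,\max_i\,\bigl(f(y_i^t)-f(y^\star)\bigr),
\]
where the supremum is over all dimensions and all admissible problems.
\end{definition}

An \emph{anytime} guarantee is a finite bound on $\E_t$ for every $t$. For anytime lower bounds on centralized gradient descent with stepsize schedules, see \cite{tsai}. The following centralized limit is classical \cite{nn,gn}. We include the argument to cover our normalization.

\begin{lemma}\label{lem:central}
There is a constant $c>0$ such that every deterministic algorithm that accesses the functions only through the gradients $u_i^t$, and computes $\by^t$ from those before time $t$, has $\E_t\ge c\,\tau^{-(1+3\nu)/2}$.
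\end{lemma}

\begin{proof}
List the $N:=n\tau$ queries through time $t$ in order as $x_1,\dots,x_N$. Let $d=2N$ and $\mu:=N^{-3/2}/8$. Once $x_j$ is known, choose a unit vector $v_j$ orthogonal to $x_1,\dots,x_j$ and $v_1,\dots,v_{j-1}$. Let $h_\mu$ be the Moreau envelope with parameter $\mu$ of
\[
  h(x):=\max\Bigl\{-N^{-1/2},\ \max_{j\le N}\,\bigl(\ip{v_j}{x}-3j\mu\bigr)\Bigr\},
\]
and set every $f_i:=\frac12\mu^\nu h_\mu$. Since $h$ is $1$-Lipschitz, $\nabla h_\mu(x_j)$ depends only on the values of $h$ within distance $\mu$ of $x_j$. There, piece $j$ dominates all later pieces, so the construction is consistent. The gradient of $h_\mu$ is bounded by one and is $1/\mu$-Lipschitz, so \eqref{eq:holder} holds. The minimum $-N^{-1/2}$ of $h_\mu$ is attained at the unit vector $-N^{-1/2}\sum_jv_j$, while $h_\mu(x_j)\ge-3N\mu-\mu/2\ge-\frac12N^{-1/2}$. Hence $\E_t\ge\frac14\mu^\nu N^{-1/2}$.
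\end{proof}

\section{Optimal rates}

Our main lower bound says that accuracy at time $t$ must be paid for with errors at earlier times.

\begin{theorem}\label{thm:lower}
Let $\Gcon$ be a minimum-phase estimator of order $\ell$. There is a constant $c>0$ such that, for every optimization method whose cascade \eqref{eq:cascade} has finite $\E_t$ for all $t$,
\begin{equation}\label{eq:tradeoff}
  \E_t\,\Bigl(1+\sum_{s=0}^t(t-s+1)^{\ell-1}\,\E_s^{1/(1+\nu)}\Bigr)\ge c\qquad\text{for all }t\ge0.
\end{equation}
Moreover, $\limsup_{t\to\infty}t^{p^\star}\E_t>0$.
\end{theorem}

\begin{proof}
Let $S_t$ be the sum in \eqref{eq:tradeoff}, which is nondecreasing in $t$. For a unit vector $b\in\real^d$, let $\omega_i^t(b)$ be the output of the method of agent $i$ at time $t$ when all its inputs have been $b$. We show that small errors force this response to be small, and that a small response forces a large error.

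\emph{Step 1: bounding the response.} Fix $i$ and $b$, choose $j\ne i$, and set
\[
  f_i(y)=\ip by,\qquad f_j(y)=-\ip by+\tfrac18|y|^{1+\nu},
\]
with all other functions zero. This problem is admissible with $y^\star=0$, because $y\mapsto|y|^{\nu-1}y$ has H\"older constant at most two. Since $f(y)=|y|^{1+\nu}/(8n)$, we have $|y_k^s|\le(8n\,\E_s)^{1/(1+\nu)}$ for all $k$ and $s$.

Let $R^+$ be the inverse of $R$ on $\1^\perp$, extended by zero on $\1$. Then $\bw=\Pi\by+\Delta^{-\ell}R^+\by$. As $R^+$ is causal and stable, the impulse response of this map is $O((k+1)^{\ell-1})$ at lag $k$. Agent $i$ only ever sees the gradient $b$, so $w_i^t=\omega_i^t(b)$. Hence there is a constant $C_1$ such that
\begin{equation}\label{eq:response}
  |\omega_i^s(b)|\le\Omega:=C_1(1+S_t)\qquad\text{for all }d,\ i,\ s\le t,\text{ and unit }b.
\end{equation}

\emph{Step 2: hiding a direction.} Fix $t$. By stability, there is a constant $C_2$ such that $\Gcon$ maps scalar inputs bounded by one, over all agents and times, to outputs bounded by $C_2$. Let
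\[
  \delta:=\min\Bigl\{\frac12,\ \frac1{4C_2\Omega}\Bigr\}\qquad\text{and}\qquad d>1+\frac{n\tau}{\delta^2}.
\]
Draw a uniformly random orthonormal triple $(v,q,q')$ in $\real^d$, and define the unit vectors
\[
  q_i:=\cos\bigl(\tfrac{2\pi i}n\bigr)q+\sin\bigl(\tfrac{2\pi i}n\bigr)q',\qquad
  b_i:=\sqrt{1-\delta^2}\,q_i-\delta v,\qquad
  v_i:=\sqrt{1-\delta^2}\,v+\delta q_i.
\]
Then $\sum_iq_i=0$ and $v=\sqrt{1-\delta^2}\,v_i-\delta b_i$. Each $(b_i,v_i)$ is a uniformly random orthonormal pair, so given $b_i$, the vector $v_i$ is uniform on the unit sphere of $b_i^\perp$. The second moment of $\ip{v_i}{\omega_i^s(b_i)}$ is thus at most $\Omega^2/(d-1)$. By Chebyshev's inequality, its magnitude exceeds $\delta\Omega$ with probability less than $1/(n\tau)$. By a union bound, we can fix a triple for which
\begin{equation}\label{eq:hidden}
  |\ip{v}{\omega_i^s(b_i)}|\le2\delta\Omega\qquad\text{for all }i\text{ and }s\le t.
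\end{equation}

\emph{Step 3: a nearly flat problem.} Let $\psi(0)=0$ and $\psi'(r)=\delta\min\{1,\max\{0,2r-1\}\}$, and set
\[
  f_i(y)=\ip{b_i}{y}+\psi(\ip vy).
\]
Since $\delta\le\frac12$, this problem is admissible with $y^\star=v$ and $u_i^\star=\sqrt{1-\delta^2}\,q_i$. On the half-space $\ip vy\le\frac12$, we have $\nabla f_i(y)=b_i$ and $f(y)\ge-\delta/2$, whereas $f(y^\star)=-3\delta/4$.

Let $s\le t$, and suppose all queries before time $s$ lie in this half-space. Then $w_i^{s'}=\omega_i^{s'}(b_i)$ for all $i$ and $s'\le s$. The estimator acts on each direction of $\real^d$ separately, so \eqref{eq:hidden} gives $|\ip{v}{y_i^s}|\le2C_2\delta\Omega\le\frac12$. By induction, all queries through time $t$ lie in the half-space. Therefore $\E_t\ge\delta/4$, which proves \eqref{eq:tradeoff}.

\emph{Step 4: the exponent.} If $p^\star=(1+3\nu)/2$, apply Lemma~\ref{lem:central}. Otherwise, $r:=p^\star/(1+\nu)$ satisfies $r<1$ and $\ell-r=p^\star$. If $\E_t=o(t^{-p^\star})$, then $S_t=t^{\ell-1}\,o(t^{1-r})=o(t^{p^\star})$, which contradicts \eqref{eq:tradeoff}.
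\end{proof}

\begin{remark}
It was observed in \cite{vsl} that the internal signal $\bw$ of an LTI cascade is unbounded. Steps 2 and 3 use only stability of the estimator and the bound \eqref{eq:response}, and they give $\E_t\ge c/(1+\Omega)$. Thus any method with $\E_t\to0$, linear or not, has responses to unit gradients that are not uniformly bounded.
\end{remark}

The exponent is attained by the linear method \eqref{eq:method}, even if the estimator is not minimum-phase.

\begin{theorem}\label{thm:upper}
Let $\Gcon$ be an estimator of order $\ell$. If $\ell=2$ and $\nu<1$, assume also that $L$ is symmetric. Then the cascade with the method \eqref{eq:method} and $p=p^\star$ satisfies $\E_t\le C\tau^{-p^\star}/\alpha$ for some constant $C$, all sufficiently small $\alpha>0$, and all $t\ge0$.
\end{theorem}

Treating the disagreement among agents as a generic gradient error would lose the exponent, because such errors accumulate in accelerated methods \cite{dgn}. We instead split the disagreement into three parts, none of which accumulates.

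Fix $0<p\le(1+3\nu)/2$ and let $\sigma:=p\theta$. Since $p-\sigma=p/(1+\nu)\le1$, we have
\begin{equation}\label{eq:exponents}
  p-\sigma-2\le\sigma-p.
\end{equation}
Fix an admissible problem and a horizon $T_0$. All estimates below are for $0\le t\le T_0$, and $\lesssim$ hides constants that are independent of $\alpha$, $T_0$, and the problem. For $t\ge0$, define
\[
  \tu^t:=\bu^t-\bu^\star,\qquad \Phi_t:=\frac1n\sum_i\B_i(y_i^t,y^\star),\qquad M^2:=1+\max_{t\le T_0}\tau^p\Phi_t.
\]
As $2\theta\le1$, Proposition~\ref{prop:holder} and Jensen's inequality give $\norm{\tu^t}\le2\Phi_t^\theta\le2M\tau^{-\sigma}$. Choose $\rho\in(0,1)$ larger than the modulus of every pole of the estimators in use, and set
\[
  D_t:=\sum_{s=0}^t\rho^{t-s}\norm{\Delta\tu^s},\qquad \gamma_t:=\frac{3\eta_ta_t}{t+2}.
\]
Then $D_t\lesssim M\tau^{-\sigma}$, $\gamma_t\lesssim\alpha\tau^{p-2}$, and $|\Delta\gamma_t|\lesssim\alpha\tau^{p-3}$. We say that a signal $\bs$
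\begin{itemize}
\item has \emph{degree} $m$ if $\norm{\bs^t}\lesssim\alpha M\tau^m$;
\item is \emph{slow} if $\bs$ has degree $\sigma-p$ and $\Delta\bs$ has degree $\sigma-p-1$;
\item is \emph{small} if $\norm{\bs^t}\lesssim\alpha\tau^{p-2}\,(D_t+M\tau^{-1-\sigma})$.
\end{itemize}
By \eqref{eq:exponents}, small signals and $\gamma\tu$ have degree $\sigma-p$.

Each of the three properties is preserved by any fixed proper filter $F$ whose poles have modulus less than $\rho$. This follows from $D_{t-k}\le\rho^{-k}D_t$ and $(\tau-k)^m\le\tau^m(k+1)^{|m|}$ for $0\le k\le t$. Writing $F=\widehat F(1)+F'\Delta$, where $F'$ is another such filter, and noting that $\Delta(\gamma\tu)$ is small, we also obtain
\begin{equation}\label{eq:dc}
  F(\gamma\tu)=\gamma\,\widehat F(1)\,\tu+\text{small}.
\end{equation}

\begin{lemma}\label{lem:split}
Suppose that, for every admissible problem and horizon, $\by^0=0$ and $\by=\1\bar w+\be$, where $\bar w$ is the response of \eqref{eq:method} to $\bar u$ and
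\begin{equation}\label{eq:split}
  \be=\bs+\br-\gamma K\tu
\end{equation}
with $\bs$ slow, $\br$ small, and $K$ a fixed matrix. Suppose also that either $K$ is symmetric, or $\nu=1$ and $p\le3/2$. Then $\E_t\lesssim\tau^{-p}/\alpha$ for all sufficiently small $\alpha$.
\end{lemma}

\begin{proof}
For $t\ge1$, let
\[
  \beta_t:=\frac1n\sum_i\B_i(y_i^{t-1},y_i^t)=\ip{\tu^t}{\Delta\by^t}-\Delta\Phi_t,
\]
so that $\norm{\Delta\tu^t}\le2\beta_t^\theta$ as above. Convexity gives $\Phi_t\le\ip{\tu^t}{\by^t-\1y^\star}$. Since $\tu^t$ has average $\bar u^t$,
\[
  \Delta(A\Phi)_t+A_{t-1}\beta_t\le\ip{\tu^t}{\Delta(A\by)^t-a_t\1y^\star}
  =a_t\ip{\bar u^t}{\bar x^t-y^\star}+\ip{\tu^t}{\Delta(A\be)^t}.
\]
Let $c_t:=\eta_ta_t^2=A_t\gamma_t$, which satisfies $c_t\lesssim\alpha\tau^{p+1}$ and $|\Delta c_t|\lesssim\alpha\tau^p$. For $1\le T\le T_0$, summing and applying Lemma~\ref{lem:opt}(i) yields
\begin{equation}\label{eq:energy}
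  A_T\Phi_T+\sum_{t=1}^TA_{t-1}\beta_t\le\frac{(T+1)^{3-p}}{2\alpha}+\frac12\sum_{t=1}^Tc_t\norm{\Delta\tu^t}^2+\sum_{t=1}^T\ip{\tu^t}{\Delta(A\be)^t}.
\end{equation}
We show that both sums on the right are $\lesssim\alpha Z$, where
\[
  Z:=M^2(T+1)^{3-p}+\sum_{t=1}^TA_{t-1}\beta_t.
\]
We will use that $M^2\sum_{t\le T}\tau^{2-p}\lesssim Z$, and that $p-2\sigma\le2-p$ by \eqref{eq:exponents}.

\emph{Gradient increments.} For any $b>0$, we have $\beta_t^{2\theta}\le b^{2\theta-1}(\beta_t+b)$. Taking $b=\tau^{-p-1}$ and using $2(p+1)\le3(1+\nu)$,
\[
  \tau^{p+1}\norm{\Delta\tu^t}^2\le4\,\tau^{2(p+1)/(1+\nu)}(\beta_t+\tau^{-p-1})\le4\tau^3\beta_t+4\tau^{2-p}.
\]
Here $\tau^3\lesssim A_{t-1}$ for $t\ge2$, while $\norm{\Delta\tu^t}\lesssim M$ for $t\le1$. By Cauchy--Schwarz, $D_t^2\lesssim\sum_{s\le t}\rho^{t-s}\norm{\Delta\tu^s}^2$. Hence
\begin{equation}\label{eq:increments}
  \sum_{t=0}^T\tau^{p+1}D_t^2\lesssim\sum_{t=0}^T\tau^{p+1}\norm{\Delta\tu^t}^2\lesssim Z.
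\end{equation}
This bounds the first sum. For the second, we treat the three parts of \eqref{eq:split} in turn.

\emph{The slow part.} The signal $\Delta(A\bs)$ has degree $2+\sigma-p$, so its inner product with $\tu^t$ is $\lesssim\alpha M^2\tau^{2-p}$.

\emph{The small part.} Summing by parts, its contribution is
\[
  A_T\ip{\tu^T}{\br^T}-\sum_{t=1}^TA_{t-1}\ip{\Delta\tu^t}{\br^{t-1}}.
\]
The first term is $\lesssim\alpha M^2(T+1)^{3-p}$ because $\br$ has degree $\sigma-p$. Each summand has magnitude $\lesssim\alpha\tau^{p+1}D_t^2+\alpha M^2\tau^{p-1-2\sigma}$, so the total is $\lesssim\alpha Z$ by \eqref{eq:increments}.

\emph{The part involving $K$.} Its terms are $-\ip{\tu^t}{K\Delta(c\tu)^t}$. If $K$ is symmetric, write $Q(\bx):=\ip{\bx}{K\bx}$. Then
\[
  2\ip{\tu^t}{K\Delta(c\tu)^t}=\bigl(c_tQ(\tu^t)-c_{t-1}Q(\tu^{t-1})\bigr)+(\Delta c_t)\,Q(\tu^t)+c_{t-1}Q(\Delta\tu^t).
\]
In magnitude, the first term telescopes to $\lesssim\alpha M^2(T+1)^{p+1-2\sigma}$, the second is $\lesssim\alpha M^2\tau^{p-2\sigma}$, and the third is covered by \eqref{eq:increments}. The total is $\lesssim\alpha Z$.

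If instead $\nu=1$ and $p\le3/2$, use $\Delta(c\tu)^t=(\Delta c_t)\tu^t+c_{t-1}\Delta\tu^t$ and Young's inequality to get
\[
  |\ip{\tu^t}{K\Delta(c\tu)^t}|\lesssim\alpha\,(\tau^p+\tau^{2p-1})\norm{\tu^t}^2+\alpha\tau^3\norm{\Delta\tu^t}^2.
\]
Now $2\sigma=p$ and $\norm{\Delta\tu^t}^2\le4\beta_t$, so this is $\lesssim\alpha M^2\tau^{2-p}+\alpha A_{t-1}\beta_t$. The total is again $\lesssim\alpha Z$.

\emph{Conclusion.} For small $\alpha$, the terms $A_{t-1}\beta_t$ on the right of \eqref{eq:energy} are absorbed on the left. Since $A_T\ge(T+1)^3/8$, this leaves $(T+1)^p\Phi_T\lesssim1/\alpha+\alpha M^2$. Also $\Phi_0\le1$, so maximizing over $T$ gives $M^2\lesssim1/\alpha+\alpha M^2$. For small $\alpha$, we conclude that $M^2\lesssim1/\alpha$ for every horizon. Finally, $\be$ has degree $\sigma-p=-p/(1+\nu)$, so \eqref{eq:three} and Proposition~\ref{prop:holder} give, for each agent $j$,
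\[
  f(y_j^t)-f(y^\star)=\frac1n\sum_i\B_i(y_j^t,y^\star)\lesssim\Phi_t+\norm{\tu^t}\norm{\be^t}+\norm{\be^t}^{1+\nu}\lesssim\frac{\tau^{-p}}\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The method is linear and common to all agents, so $\by=\1\bar w+\be$ with $\be=R\Delta^\ell\bw$. We verify \eqref{eq:split}. The second term in \eqref{eq:pstar} ensures that
\begin{equation}\label{eq:order}
  p-\ell\le\sigma-p.
\end{equation}
From $A_t\bw^t=\sum_{s\le t}a_s\bx^s$ and Lemma~\ref{lem:opt}(ii), we have for any $m>-3$ that
\begin{equation}\label{eq:smoothing}
  \Delta^j\bx\text{ has degree }m-j\text{ for }j\le k
  \quad\Longrightarrow\quad
  \Delta^j\bw\text{ has degree }m-j\text{ for }j\le k+1.
\end{equation}
By linearity, we may consider the responses to $\bu^\star$ and $\tu$ separately.

The constant input $\bu^\star$ gives $\bx^t=-\eta_tA_t\bu^\star=-\frac\alpha6(\tau^p-\tau^{p-2})\,\bu^\star$. By \eqref{eq:smoothing}, $\Delta^j\bw$ has degree $p-j$ for every $j$. Its contribution to $\be$ is therefore slow by \eqref{eq:order}.

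For the input $\tu$, we have $\Delta\bg^t=a_t\tu^t-\Delta(a\Delta\tu)^t$, so $\norm{\Delta\bg^t}\lesssim M\tau^{2-\sigma}$ and $\norm{\bg^t}\lesssim M\tau^{3-\sigma}$. By \eqref{eq:smoothing} with $k=1$, the signal $\Delta^j\bw$ has degree $p-\sigma-j$ for $j\le2$. If $\ell=1$, then $\Delta\bw$ is slow by \eqref{eq:order}, and \eqref{eq:split} holds with $K=0$. If $\ell\ge2$, use Lemma~\ref{lem:opt}(ii) with $j=1$ to write
\[
  \Delta^2\bw^t=-\gamma_t\tu^t+\frac{3\eta_t}{t+2}\,\Delta(a\Delta\tu)^t-\frac{3(\Delta\eta_t)\,\bg^{t-1}+4\,\Delta\bw^{t-1}}{t+2}.
\]
The second term is small. The third has degree $p-\sigma-2$ and its difference has degree $p-\sigma-3$, so it is slow by \eqref{eq:exponents}. Applying $F=R\Delta^{\ell-2}$ and using \eqref{eq:dc} gives \eqref{eq:split} with $K=\widehat F(1)$.

If $\ell\ge3$, then $K=0$. If $\ell=2$, then either $L$ is symmetric and so is $K=\widehat R(1)$, or $\nu=1$ and $p=4/3$. Lemma~\ref{lem:split} applies in each case.
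\end{proof}

\subsection{The factored form}

Suppose a second-order estimator is the product of two first-order estimators $G_k=\Pi+R_k\Delta$ for $k=1,2$. An LTI method commutes with both factors, so the cascade is then equivalent to the form of \cite{han},
\begin{equation}\label{eq:factored}
  \bu\;\longrightarrow\;\boxed{G_2}\;\longrightarrow\;\boxed{\Gopt}\;\longrightarrow\;\boxed{G_1}\;\longrightarrow\;\by.
\end{equation}
For time-varying methods, \eqref{eq:factored} can be strictly faster.

\begin{theorem}\label{thm:factored}
Let $L$ be symmetric, and let $G_1$ and $G_2$ be estimators of order one. Then \eqref{eq:factored} with the method \eqref{eq:method} and $p=(1+3\nu)/2$ satisfies $\E_t\le C\tau^{-(1+3\nu)/2}/\alpha$ for some constant $C$, all sufficiently small $\alpha>0$, and all $t\ge0$.
\end{theorem}

\begin{proof}
We have $\by=\1\bar w+\be$, where $\bar w$ is the response of \eqref{eq:method} to $\bar u$. Here $\be=R_1\Delta\bw$, and from now on $\bg$, $\bx$, and $\bw$ denote the responses to the input $\Delta\bv$ with $\bv:=R_2\bu$. For $t\ge0$, let $\tv^t:=\bv^t-\widehat R_2(1)\,\bu^\star$. The signals $\Delta\bu$ and $\Delta\tu$ differ only by $\bu^\star$ at $t=0$, so writing $R_2=\widehat R_2(1)+R_2'\Delta$ gives
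\begin{equation}\label{eq:tracker}
  \norm{\tv^t-\widehat R_2(1)\,\tu^t}+\norm{\Delta^2\bv^t}\lesssim D_t+\rho^t.
\end{equation}
In particular, $\norm{\tv^t}+\norm{\Delta^2\bv^t}\lesssim M\tau^{-\sigma}$. Since $a_0=0$ and $\Delta a_s=s$, summation by parts gives
\[
  \bg^t=a_t\,(\tv^t-\Delta^2\bv^t)-\bh^t,\qquad\text{where}\quad\bh^t:=\sum_{s=1}^ts\,\tv^{s-1}.
\]
Thus $\bx$ has degree $p-\sigma-1$. By \eqref{eq:smoothing}, so does $\bw$, and $\Delta\bw$ has degree $p-\sigma-2$. The update for $\bw$ reads
\[
  \Delta\bw^t=-\gamma_t\,(\tv^t-\Delta^2\bv^t)+\frac{3\,(\eta_t\bh^t-\bw^{t-1})}{t+2}.
\]
By \eqref{eq:tracker}, the first term is $-\gamma_t\widehat R_2(1)\,\tu^t$ plus a small signal. The second has degree $p-\sigma-2$ and its difference has degree $p-\sigma-3$, so it is slow. Applying $R_1$ and \eqref{eq:dc} gives \eqref{eq:split} with $K=\widehat R_1(1)\,\widehat R_2(1)$. Both factors are diagonal in an orthonormal eigenbasis of $L$, so $K$ is symmetric and Lemma~\ref{lem:split} applies.
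\end{proof}

\subsection{Rates for known estimators}

Closing the Laplacian loop in the estimators given in \cite{vsl} yields the transfer functions below. The last row consists of three copies of \eqref{eq:gossip}.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
\toprule
Estimator & $\widehat G_\lambda(z)$ & $\ell$ & Optimal rate for $\nu=1$\\
\midrule
Gossip \eqref{eq:gossip} & $\frac{z-1}{z-1+\lambda}$ & 1 & $t^{-2/3}$\\
DIGing \cite{diging,quli} & $\frac{(z-1)^2}{(z-1+\lambda)^2}$ & 2 & $t^{-4/3}$\\
EXTRA \cite{extra} & $\frac{(z-1)^2}{(z-1)^2+\lambda(z-1/2)}$ & 2 & $t^{-4/3}$\\
Exact Diffusion \cite{exdiff} & $\frac{(1-\lambda/2)(z-1)^2}{(z-1)^2+\lambda(z-1/2)}$ & 2 & $t^{-4/3}$\\
SVL \cite{svl} & $\frac{(1-\lambda)(z-1)^2}{(z-1)^2+\lambda((1+\beta)z-1)}$ & 2 & $t^{-4/3}$\\
Three gossip stages & $\frac{(z-1)^3}{(z-1+\lambda)^3}$ & 3 & $t^{-2}$\\
\bottomrule
\end{tabular}
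\end{center}

Suppose the estimator is stable on the network and $L$ has spectral radius less than one. In each row, the inverse of $\widehat R(z)$ on $\1^\perp$ is then a polynomial in $z^{-1}$. The estimator is therefore minimum-phase, and Theorems~\ref{thm:lower} and~\ref{thm:upper} give the stated anytime rate for the cascade. The first row covers every iteration that adds to $W\by^{t-1}$ a local correction computed from the agent's own past gradients. For dimension-independent guarantees, it extends the $t^{-2/3}$ barrier of \cite{jxm} from power-law stepsizes to all such corrections.

\section{Perspectives}

These results suggest how the two blocks should be matched, and where their separation has a cost.

\paragraph{Choosing the order}
The required order grows with the smoothness of the problem. For a minimum-phase estimator on an undirected network, \eqref{eq:pstar} shows that the cascade attains the centralized exponent with order one exactly when $\nu=0$, and with order two exactly when $\nu\le(\sqrt{33}-3)/6\approx0.457$. Order three always suffices. On directed networks, we have not proved that $p^\star$ is attained when $\ell=2$ and $\nu<1$.

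\paragraph{Information available to the method}
The obstruction in Theorem~\ref{thm:lower} is that an agent cannot tell which small part of its gradient survives averaging. It must amplify the whole gradient, and the estimator must reject the result. A method that observes $y_i^t$, or that receives a filtered gradient as in \eqref{eq:factored}, is not subject to the theorem. Nor does \eqref{eq:tradeoff} rule out higher accuracy at selected iterations, such as the ends of inner consensus loops, when the errors in between are larger. Whether an estimator with additional zeros on or outside the unit circle can improve the anytime exponent remains open.

\end{document}
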